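# The Exact Inertia–Stepsize Region of the Inertial Two-Step Proximal Method for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rehman, Kumam, Argyros, Shutaywi and Shah proved weak convergence of a self-adaptive inertial two-step proximal method for pseudomonotone Lipschitz-type equilibrium problems. They require nondecreasing inertia $\alpha_n\le\alpha<1/6$ and a stepsize constant $0<\mu<(1-6\alpha)/3$. We determine the exact range. For any nondecreasing inertia with limit $\alpha\in(0,1)$, the method converges weakly on every solvable problem of their class if and only if
$$\alpha<\frac{5-\sqrt{17}}4\qquad\text{and}\qquad \mu\le\frac{2(1-3\alpha)(1-5\alpha+2\alpha^2)}{5-14\alpha+13\alpha^2}.$$
The condition remains sufficient for arbitrary $\alpha_n\in[0,\alpha]$. The least squared residual among $N$ iterations has worst-case order $1/N$ inside the region and $1/\sqrt N$ on its boundary curve. For strongly pseudomonotone Lipschitz-type problems, convergence is linear on the whole region, while outside it the iterates can diverge geometrically in the plane. The results are proved for a wider family of methods, with inertia in both subproblems.

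**Keywords:** equilibrium problems; two-step proximal method; inertia; adaptive stepsize; weak convergence; sharp parameter range

## 1. Introduction

Throughout, $\mathbb E$ is a real Hilbert space, $K\subset\mathbb E$ is nonempty, closed and convex, and $f:\mathbb E\times\mathbb E\to\mathbb R$ satisfies $f(u,u)=0$ on $K$. We study the equilibrium problem
$$\text{find } p\in K \text{ with } f(p,z)\ge0\quad\text{for all } z\in K. \tag{1}$$
This format covers convex minimization, variational inequalities and Nash games [2].

Korpelevich's extragradient method [3] was carried over to (1) in [4]. Lyashko and Semenov [6] did the same for Popov's method [5]. Their two-step proximal method needs only one new function $f(v_n,\cdot)$ per iteration. Later versions solve one subproblem over a half-space, following [7], and compute the stepsize from the iterates [8].

Inertia goes back to Polyak [9] and, for proximal methods, to Alvarez and Attouch [10]. Rehman et al. [1] added it to the adaptive two-step method. Their main result [1, Theorem 1] gives weak convergence when
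$$\{\alpha_n\}\text{ is nondecreasing},\qquad 0\le\alpha_n\le\alpha<\tfrac16,\qquad 0<\mu<\tfrac{1-6\alpha}{3}. \tag{2}$$
Related inertial schemes, again with sufficient conditions, appear in [11–13]. For monotone $L$-Lipschitz operators and no inertia, Popov's method admits fixed steps below $1/(2L)$ [14]. Sharp parameter ranges were recently given for forward-reflected-backward splitting [15] and the golden ratio algorithm [16]. These results do not say how much inertia the adaptive two-step method tolerates for a given $\mu$.

This paper answers that question. We allow two weights $\mu_1,\mu_2>0$ in the stepsize rule, and we apply a fraction $\tau\in[0,1]$ of the inertia in the subproblem that has none in [1]. The method of [1] is the case $\tau=0$, $\mu_1=\mu_2=\mu$. For $\alpha\in(0,1)$ put
$$\beta=\tau\alpha,\qquad \gamma=(1-\tau)\alpha,\qquad s=\frac{1-3\alpha}{2(1-\alpha)},\qquad \delta=2s(s-\gamma)-\mu_1-\mu_2s^2 ,$$
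and consider the condition
$$\alpha<\tfrac13\quad\text{and}\quad\delta\ge0. \tag{C}$$
For solvable problems satisfying the hypotheses of [1] (see Assumption 1), we prove the following.

1. Condition (C) gives weak convergence for every sequence $\alpha_n\in[0,\alpha]$ (Theorem 1). Convergence is linear if $f$ is strongly pseudomonotone (Theorem 2).
2. If (C) fails, then for *every* nondecreasing sequence $\alpha_n\to\alpha$ there is a strongly pseudomonotone problem in $\mathbb R^2$ on which the iterates diverge geometrically (Theorem 3).
3. The least squared residual among $N$ iterations is $O(1/N)$ if $\delta>0$ and $O(1/\sqrt N)$ if $\delta=0$. Both orders are attained in the worst case, with constant inertia (Theorems 1 and 4).

For the method of [1], (C) reads $\alpha<1/3$ and $\mu\le 2s(s-\alpha)/(1+s^2)$, which is equivalent to the condition in the abstract. Table 1 compares it with (2).

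**Table 1.** Upper limit for $\mu=\mu_1=\mu_2$, rounded. A dash means that no $\mu>0$ is allowed.

| $\alpha$ | 0.05 | 0.12 | 0.16 | 0.20 | 0.30 |
|---|---|---|---|---|---|
| Condition (2) | 0.233 | 0.093 | 0.013 | – | – |
| Exact, $\tau=0$ | 0.296 | 0.156 | 0.084 | 0.024 | – |
| Exact, $\tau=1$ | 0.334 | 0.234 | 0.175 | 0.118 | 0.010 |

Section 2 collects the tools. Sections 3 and 4 treat pseudomonotone and strongly pseudomonotone problems, and Section 5 treats variational inequalities. Section 6 constructs the test problems that prove sharpness.

## 2. Preliminaries

We write $EP(f,K)$ for the solution set of (1), $\rightharpoonup$ for weak convergence, and $[t]_+=\max\{t,0\}$. The symbols $\partial$, $N_K$ and $P_K$ denote the convex subdifferential, the normal cone and the metric projection.

**Definition 1.** The bifunction $f$ is

1. *monotone* on $K$ if $f(u,v)+f(v,u)\le0$ for all $u,v\in K$;
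2. *pseudomonotone* on $K$ if $f(u,v)\ge0$ implies $f(v,u)\le0$ for all $u,v\in K$;
3. *strongly pseudomonotone* on $K$ if, for some $\nu>0$, $f(u,v)\ge0$ implies $f(v,u)\le-\nu\|u-v\|^2$ for all $u,v\in K$;
4. of *Lipschitz type* with constants $k_1,k_2>0$ if, for all $u,v,z\in\mathbb E$,
$$f(u,z)\le f(u,v)+f(v,z)+k_1\|u-v\|^2+k_2\|v-z\|^2 .$$

**Lemma 1** ([17]). *Let $\phi:\mathbb E\to\mathbb R$ be convex and everywhere subdifferentiable, $X\subset\mathbb E$ nonempty, closed and convex, $x\in\mathbb E$ and $\lambda>0$. Then $\lambda\phi+\frac12\|x-\cdot\|^2$ has a unique minimizer $x^+$ on $X$. It is characterized by $x-\lambda\omega-x^+\in N_X(x^+)$ for some $\omega\in\partial\phi(x^+)$, and*
$$\langle x^+-x,x^+-z\rangle\le\lambda\big(\phi(z)-\phi(x^+)\big)\qquad(z\in X).$$

**Lemma 2** (Opial [18]). *Let $X\subset\mathbb E$ be nonempty. If $\|u_n-p\|$ converges for each $p\in X$ and all weak sequential cluster points of $\{u_n\}$ lie in $X$, then $\{u_n\}$ converges weakly to a point of $X$.*

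For the case $\delta=0$ we need a discrete form of the Gagliardo–Nirenberg inequality [19].

**Lemma 3.** *Let $\|u_n-p\|\le R$ for $n\ge0$, $e_n=u_{n+1}-u_n$ and $W=\sum_{n\ge0}\|e_{n+1}-e_n\|^2<\infty$. Then $\sum_{n\ge0}\|e_n\|^4\le32R^4+9R^2W$.*

**Proof.** Let $F(x)=\|x\|^2x$. Its derivative has norm at most $3\|x\|^2$, so
$$\|F(a)-F(b)\|\le\tfrac32(\|a\|^2+\|b\|^2)\|a-b\|.$$
Put $\Sigma=\sum_{n=0}^N\|e_n\|^4$. Summation by parts and the Cauchy–Schwarz inequality give
$$\begin{aligned}\Sigma&=\langle u_{N+1}-p,F(e_N)\rangle-\langle u_0-p,F(e_0)\rangle-\sum_{n=1}^N\langle u_n-p,F(e_n)-F(e_{n-1})\rangle\\&\le16R^4+3R\sqrt{\Sigma W}\le 16R^4+\tfrac12\Sigma+\tfrac92R^2W.\qquad\square\end{aligned}$$

## 3. The Algorithm for Pseudomonotone Problems and Its Convergence

**Algorithm 1** (inertial two-step proximal method).

**Initialization.** Take $u_{-1},v_{-1}\in K$, $\lambda_0,\mu_1,\mu_2>0$, $\tau\in[0,1]$, $\alpha\in(0,1)$ and $\alpha_n\in[0,\alpha]$. Compute
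$$u_0=\arg\min_{y\in K}\{\lambda_0f(v_{-1},y)+\tfrac12\|u_{-1}-y\|^2\}.$$
Then repeat the following steps for $n=0,1,2,\dots$

**Step 1.** Put $t_n=u_n+\alpha_n(u_n-u_{n-1})$ and $w_n=u_n+\tau\alpha_n(u_n-u_{n-1})$. Compute
$$v_n=\arg\min_{y\in K}\{\lambda_nf(v_{n-1},y)+\tfrac12\|w_n-y\|^2\}.$$

**Step 2.** Take $\omega_n\in\partial f(v_{n-1},\cdot)(v_n)$ with $w_n-\lambda_n\omega_n-v_n\in N_K(v_n)$. With $\Pi_n=\{z:\langle w_n-\lambda_n\omega_n-v_n,z-v_n\rangle\le0\}$, compute
$$u_{n+1}=\arg\min_{y\in\Pi_n}\{\lambda_nf(v_n,y)+\tfrac12\|t_n-y\|^2\}.$$

**Step 3.** Put
$$d_n=f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)-f(v_n,u_{n+1}),\qquad Q_n=\mu_1\|v_n-v_{n-1}\|^2+\mu_2\|u_{n+1}-v_n\|^2 .$$
Set $\lambda_{n+1}=\min\{\lambda_n,Q_n/(2d_n)\}$ if $d_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

The subgradient in Step 2 exists by Lemma 1. This choice gives the inclusion $K\subset\Pi_n$, which is also used in [1]. We measure progress by the squared residual of [1],
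$$D_n=\|u_{n+1}-v_n\|^2+\|t_n-v_n\|^2 .$$

**Assumption 1.**

- (A1) $f$ is pseudomonotone on $K$, and $EP(f,K)\ne\emptyset$.
- (A2) $f$ is of Lipschitz type with constants $k_1,k_2$.
- (A3) Either $f(\cdot,z)$ is sequentially weakly upper semicontinuous on $K$ for each $z\in K$, or $f$ is monotone on $K$.
- (A4) $f(u,\cdot)$ is convex and subdifferentiable on $\mathbb E$ for each $u\in\mathbb E$.

With the first alternative in (A3), these are the hypotheses used in [1].

Write $\beta_n=\tau\alpha_n$, $\gamma_n=(1-\tau)\alpha_n$ and
$$e_n=u_{n+1}-u_n,\qquad g_n=v_n-v_{n-1},\qquad x_n=v_n-w_n,\qquad y_n=u_{n+1}-v_n .$$
Then, for $n\ge0$,
$$e_n=\beta_ne_{n-1}+x_n+y_n,\qquad g_n=\beta_ne_{n-1}+x_n+y_{n-1}. \tag{3}$$
The first lemma follows [1, Lemmas 6 and 8].

**Lemma 4.** *Assume (A2) and (A4). Then $\lambda_n\ge\underline\lambda:=\min\{\lambda_0,\frac{\mu_1}{2k_1},\frac{\mu_2}{2k_2}\}$. The numbers $\varepsilon_n=\lambda_n/\lambda_{n+1}-1\ge0$ satisfy $\sum\varepsilon_n\le\lambda_0/\underline\lambda$. For all $z\in K$,*
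$$2\langle e_n-\alpha_ne_{n-1},u_{n+1}-z\rangle\le2\lambda_nf(v_n,z)+2\langle x_n,y_n\rangle+(1+\varepsilon_n)Q_n. \tag{4}$$

**Proof.** By (A2), $d_n\le k_1\|g_n\|^2+k_2\|y_n\|^2$, so $\lambda_n\ge\underline\lambda$. The bound on $\sum\varepsilon_n$ follows from $\varepsilon_n\le(\lambda_n-\lambda_{n+1})/\underline\lambda$.

Since $z\in\Pi_n$, Lemma 1 gives
$$\langle e_n-\alpha_ne_{n-1},u_{n+1}-z\rangle\le\lambda_n\big(f(v_n,z)-f(v_n,u_{n+1})\big).$$
Since $u_{n+1}\in\Pi_n$,
$$-\langle x_n,y_n\rangle\le\lambda_n\langle\omega_n,y_n\rangle\le\lambda_n\big(f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)\big).$$
Add these inequalities and use $2\lambda_{n+1}d_n\le Q_n$. $\square$

For the rest of this section assume (C). Then $0<s<\frac12$ and $s>\gamma$. Put $m=1-\beta-s$. We have
$$m-s\ge1-\alpha-2s=\frac{\alpha+\alpha^2}{1-\alpha}>0,$$
so $\beta,m,s$ are nonnegative weights with sum 1. Define $T_{-1}=\|e_{-1}\|^2+\|y_{-1}\|^2/s$ and, for $n\ge0$,
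$$T_n=\beta T_{n-1}+\frac{\|x_n\|^2}{m}+\frac{\|y_n\|^2}{s},\qquad S_n=\beta T_{n-1}+\frac{\|x_n\|^2}{m}+\frac{\|y_{n-1}\|^2}{s}.$$

**Lemma 5.** *For $n\ge0$,*
$$\begin{aligned}T_n-\|e_n\|^2&\ge m\|x_n/m-e_n\|^2+s\|y_n/s-e_n\|^2,\\ S_n-\|g_n\|^2&\ge m\|x_n/m-g_n\|^2+s\|y_{n-1}/s-g_n\|^2 .\end{aligned}$$
*In particular, $Z_n:=(T_{n-1}-\|e_{n-1}\|^2)+(S_n-\|g_n\|^2)$ is a sum of two nonnegative terms.*

**Proof.** A convex combination $\bar a=\sum\pi_ia_i$ satisfies $\sum\pi_i\|a_i\|^2-\|\bar a\|^2=\sum\pi_i\|a_i-\bar a\|^2$. By (3), $e_n$ is the combination of $(\alpha_n/\alpha)e_{n-1}$, $x_n/m$ and $y_n/s$ with weights $\beta,m,s$. The same holds for $g_n$ with $y_{n-1}$ in place of $y_n$. Both claims therefore follow from $T_{n-1}\ge\|e_{n-1}\|^2$, which holds by induction. $\square$

We now build a Lyapunov function. Since $s(2s-\gamma-\mu_2s)=\delta+\mu_1+\gamma s>0$ and $\alpha>0$, the constants
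$$\eta=\frac{m-s+\mu_2s}{2s-\gamma-\mu_2s},\qquad \xi=\gamma+\beta^2+m\beta+\eta\gamma s,\qquad \kappa=\min\{\gamma+\beta^2,\mu_1\}$$
are positive. For $p\in EP(f,K)$ put $q_n=\langle e_{n-1},u_n-p\rangle$ and
$$\Phi_n=(1-\alpha)\|u_n-p\|^2+2\alpha[q_n]_+,\qquad V_n=\Phi_n+\xi T_{n-1}+\frac{(1+\eta)\mu_1}{s}\|y_{n-1}\|^2 .$$
Two known ideas enter the next proof. The positive part is borrowed from [10]. Testing (4) at $z=v_n$ is a form of the comparison of two proximal steps used in [14,20].

**Lemma 6.** *Under (A1), (A2), (A4) and (C), for all $n\ge0$,*
$$V_{n+1}+\delta T_n+\kappa Z_n\le V_n+2(1-\alpha)\lambda_nf(v_n,p)+(1+\eta)\varepsilon_nQ_n. \tag{5}$$

**Proof.** Write $\tilde Q_n=(1+\varepsilon_n)Q_n$. By (A1), $f(v_n,p)\le0$. Taking $z=p$ in (4) gives
$$2q_{n+1}\le2\lambda_nf(v_n,p)+2\alpha_nq_n+2\alpha_n\langle e_{n-1},e_n\rangle+2\langle x_n,y_n\rangle+\tilde Q_n .$$
By (3), $2\langle x_n,y_n\rangle=\|e_n-\beta_ne_{n-1}\|^2-\|x_n\|^2-\|y_n\|^2$. After substitution, the remaining cross term is $2\gamma_n\langle e_{n-1},e_n\rangle\le\gamma\|e_{n-1}\|^2+\gamma T_n$. Hence
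$$\|u_{n+1}-p\|^2-\|u_n-p\|^2=2q_{n+1}-\|e_n\|^2\le2\lambda_nf(v_n,p)+H_n, \tag{6}$$
where
$$H_n=2\alpha[q_n]_++(\gamma+\beta^2)\|e_{n-1}\|^2+\gamma T_n-\|x_n\|^2-\|y_n\|^2+\tilde Q_n .$$
In particular $2q_{n+1}\le H_n+T_n$. The right side is nonnegative because $T_n\ge\|x_n\|^2+\|y_n\|^2$, so $2[q_{n+1}]_+\le H_n+T_n$. Add $\alpha$ times this inequality to $1-\alpha$ times (6):
$$\Phi_{n+1}-\Phi_n\le2(1-\alpha)\lambda_nf(v_n,p)+(\gamma+\beta^2)\|e_{n-1}\|^2+(\gamma+\alpha)T_n-\|x_n\|^2-\|y_n\|^2+\tilde Q_n. \tag{7}$$

Next take $z=v_n$ in (4). Since $e_n-\alpha_ne_{n-1}=x_n+y_n-\gamma_ne_{n-1}$, we get $2\|y_n\|^2\le2\gamma_n\langle e_{n-1},y_n\rangle+\tilde Q_n$. Young's inequality gives
$$0\le\gamma sT_{n-1}-(2-\gamma/s)\|y_n\|^2+\tilde Q_n. \tag{8}$$
Add $\eta$ times (8) to (7), and substitute the identities
$$\begin{aligned}\|e_{n-1}\|^2&=T_{n-1}-(T_{n-1}-\|e_{n-1}\|^2),\\ \|x_n\|^2&=mT_n-m\beta T_{n-1}-\tfrac ms\|y_n\|^2,\\ Q_n&=\mu_1T_n+\tfrac{\mu_1}{s}\big(\|y_{n-1}\|^2-\|y_n\|^2\big)+\mu_2\|y_n\|^2-\mu_1(S_n-\|g_n\|^2).\end{aligned}$$
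The two parts of $Z_n$ contribute at most $-\kappa Z_n$. The difference $\|y_{n-1}\|^2-\|y_n\|^2$ is absorbed by the last term of $V_n$. The other terms in $\|y_n\|^2$ have total coefficient
$$m/s-1-\eta(2-\gamma/s)+(1+\eta)\mu_2=0, \tag{9}$$
by the choice of $\eta$. The coefficient of $T_{n-1}$ is $\xi$, and that of $T_n$ is $\xi'=\gamma+\alpha-m+(1+\eta)\mu_1$.

It remains to show that $\xi+\xi'\le-\delta$. Adding $s^2$ times (9) to $\xi+\xi'$ yields
$$\xi+\xi'=\big[2\gamma+\alpha+\beta^2-m^2-s^2\big]-2\eta s(s-\gamma)+(1+\eta)(\mu_1+\mu_2s^2).$$
The bracket equals $3\alpha-1+2s-2\beta s-2s^2$. Since $3\alpha-1+2s=2\alpha s$, this is $-2s(s-\gamma)$. Thus $\xi+\xi'=-(1+\eta)\delta$. $\square$

**Theorem 1.** *Let Assumption 1 and (C) hold, and let $\alpha_n\in[0,\alpha]$ be arbitrary. Then $\{u_n\}$, $\{v_n\}$ and $\{t_n\}$ converge weakly to the same point of $EP(f,K)$.*

*Moreover, for $p\in EP(f,K)$ the number $R=\sup_{n\ge-1}\max\{\|u_n-p\|,\|v_n-p\|\}$ is finite, and*
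$$\sum_{n\ge0}D_n^2\le CR^4,\qquad\text{and}\qquad\sum_{n\ge0}D_n\le CR^2\ \text{ if }\delta>0,$$
*where $C$ depends only on $\alpha,\tau,\mu_1,\mu_2$ and $\lambda_0/\underline\lambda$. Thus $\min_{0\le n<N}D_n$ is $O(R^2/\sqrt N)$, and it is $O(R^2/N)$ if $\delta>0$.*

**Proof.** The constant $C$ may change from line to line.

*Step 1: boundedness.* We have
$$Q_n\le(\mu_1+\mu_2)(T_{n-1}+T_n)\le\frac{\mu_1+\mu_2}{\xi}(V_n+V_{n+1}).$$
So (5) gives $(1-C\varepsilon_n)V_{n+1}\le(1+C\varepsilon_n)V_n$. As $\varepsilon_n\to0$, there is $n_0$ with $V_{n+1}\le(1+4C\varepsilon_n)V_n$ for $n\ge n_0$. Since $\sum\varepsilon_n<\infty$, the sequence $\{V_n\}$ converges, and so $R<\infty$. Iterating the last inequality and then summing (5), we also find $C_1$ such that
$$\sup_{k\ge n}V_k\le C_1V_n,\qquad\sum_{k\ge n}\big(Z_k-f(v_k,p)\big)\le C_1V_n\qquad(n\ge n_0). \tag{10}$$

*Step 2: the residuals.* Both $V_0$ and $Q_n$ are at most $CR^2$. Summing (5) from $n=0$ gives
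$$\sum_{n\ge0}(\delta T_n+Z_n)\le CR^2. \tag{11}$$
Since $D_n=\|y_n\|^2+\|\gamma_ne_{n-1}-x_n\|^2\le2T_{n-1}+2T_n$, this proves the estimate for $\delta>0$.

For any $\delta\ge0$, write
$$e_{n+1}-e_n=\Big(e_{n+1}-\frac{x_{n+1}}m\Big)+\Big(\frac{x_{n+1}}m-g_{n+1}\Big)+\Big(g_{n+1}-\frac{y_n}s\Big)+\Big(\frac{y_n}s-e_n\Big).$$
By Lemma 5 and (11), $\sum\|e_{n+1}-e_n\|^2\le CR^2$. Lemma 3 now gives $\sum\|e_n\|^4\le CR^4$. The sequences $x_n-me_n$ and $y_n-se_n$ have $\ell^2$-norm, hence $\ell^4$-norm, at most $CR$. Therefore $\sum(\|x_n\|^4+\|y_n\|^4)\le CR^4$, and $\sum D_n^2\le CR^4$.

In particular $e_n,x_n,y_n,g_n\to0$. It follows that $q_n\to0$ and $T_n\le\|e_n\|^2+Z_{n+1}\to0$. Since $V_n$ converges, so does $\|u_n-p\|$.

*Step 3: cluster points.* By (4) and $\lambda_n\ge\underline\lambda$,
$$\liminf_n f(v_n,z)\ge0\qquad(z\in K). \tag{12}$$
Let $u_{n_k}\rightharpoonup\bar u$. Then $v_{n_k}\rightharpoonup\bar u$, so $\bar u\in K$. Under the first alternative in (A3), (12) gives $\bar u\in EP(f,K)$.

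If instead $f$ is monotone, we use Minty's argument. By (12) and the weak lower semicontinuity of $f(z,\cdot)$, we have $f(z,\bar u)\le0$ for $z\in K$. Applying (A2) to $(z,\bar u,z)$ gives $f(\bar u,z)\ge-(k_1+k_2)\|z-\bar u\|^2$. By convexity, for $t\in(0,1]$,
$$tf(\bar u,z)\ge f(\bar u,\bar u+t(z-\bar u))\ge-(k_1+k_2)t^2\|z-\bar u\|^2 .$$
Dividing by $t$ and letting $t\to0$ gives $\bar u\in EP(f,K)$ again.

Lemma 2 now applies to $\{u_n\}$. Finally, $v_n-u_n\to0$ and $t_n-u_n\to0$. $\square$

**Remark 1.** The proof uses the subproblems and the stepsize rule only through Lemma 4, so it covers two further variants. First, $\Pi_n$ may be replaced by $K$ in Step 2. Second, the steps may grow, in the spirit of the non-monotone rule of [12]: in Step 3, replace $\lambda_n$ by $\lambda_n+\rho_n$ with $\rho_n\ge0$ summable. Then Lemma 4 holds with $\varepsilon_n=[\lambda_n/\lambda_{n+1}-1]_+$ and $\sum\varepsilon_n\le(\lambda_0+\sum\rho_n)/\underline\lambda$.

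## 4. Strongly Pseudomonotone Problems and Linear Convergence

In [1], strongly pseudomonotone problems are handled by a second algorithm with vanishing steps, and no rate is given. Algorithm 1 itself converges linearly, even when $\delta=0$.

**Theorem 2.** *Let $f$ be strongly pseudomonotone on $K$ with a solution $p$, and let (A2), (A4) and (C) hold. For arbitrary $\alpha_n\in[0,\alpha]$, there are $C>0$ and $\varrho\in(0,1)$ such that $\|u_n-p\|^2+\|v_n-p\|^2\le C\varrho^n$ for all $n\ge0$.*

**Proof.** Estimate (10) did not use (A3). Put $U_k=Z_k+\|v_k-p\|^2$. Since $f(v_k,p)\le-\nu\|v_k-p\|^2$, we have $\sum_{k\ge n}U_k\le CV_n$ for $n\ge n_0$.

For $k\ge2$, the definitions and $u_k=v_{k-1}+y_{k-1}$ give
$$V_k\le C(\|v_{k-1}-p\|^2+T_{k-1}),\qquad T_{k-1}\le S_{k-1}+S_k .$$
Also $S_l\le\|g_l\|^2+Z_l\le2U_{l-1}+2U_l$ for $l\ge1$. Hence $V_k\le C(U_{k-2}+U_{k-1}+U_k)$.

Together with $V_{n+1}\le C_1V_n$, this gives $\Sigma_n:=\sum_{k\ge n}V_k\le C_2V_n$ for $n\ge n_0$ and some $C_2>1$. Thus
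$$\Sigma_{n+1}=\Sigma_n-V_n\le(1-1/C_2)\Sigma_n .$$
The claim follows because $\|u_n-p\|^2+\|v_{n-1}-p\|^2\le CV_n\le C\Sigma_n$. $\square$

## 5. Consequences for Variational Inequalities

Let $G:\mathbb E\to\mathbb E$ and $f(u,v)=\langle G(u),v-u\rangle$. The subproblems of Algorithm 1 become
$$v_n=P_K(w_n-\lambda_nG(v_{n-1})),\qquad u_{n+1}=P_{\Pi_n}(t_n-\lambda_nG(v_n)), \tag{13}$$
with $\omega_n=G(v_{n-1})$ and $d_n=\langle G(v_{n-1})-G(v_n),y_n\rangle$.

**Corollary 1.** *Let $G$ be $L$-Lipschitz, and let the associated $f$ satisfy (A1) and (A3). Let $0<\alpha<1/3$ and $\alpha_n\in[0,\alpha]$. The iterates (13) converge weakly to a solution of the variational inequality in each of the following cases:*

1. *$\lambda_n$ follows Step 3 and $\delta\ge0$;*
2. *$\lambda_n\equiv\lambda$ and $0<\lambda L\le s-\gamma$.*

**Proof.** Conditions (A2) and (A4) hold, with $k_1=k_2=L/2$, so the first case is Theorem 1. In the second case take $\mu_1=s(s-\gamma)$ and $\mu_2=(s-\gamma)/s$. Then $\delta=0$ and $2\lambda d_n\le2(s-\gamma)\|g_n\|\|y_n\|\le Q_n$. So Step 3 never changes the stepsize, and the first case applies. $\square$

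## 6. Test Problems Showing Sharpness

We first construct slowly rotating spirals, and then find bifunctions for which Algorithm 1 follows them exactly. In this section $K=\mathbb E$ is finite-dimensional.

### 6.1. A Family of Bifunctions and Their Orbits

**Lemma 7.** *Let $J$ be linear with $\langle Jx,x\rangle\le-\nu\|x\|^2$ for some $\nu\ge0$. Let $A,B,\sigma:\mathbb E\to\mathbb R$ be continuous, with $b\le B\le A\le\theta$ and $\sigma\ge\sigma_*\theta$ for some $b,\theta,\sigma_*>0$. Suppose that $v\mapsto A(v)Jv$ is $L$-Lipschitz. Put $\ell(v,y)=\langle Jv,y-v\rangle$ and*
$$f(v,y)=-A(v)\ell(v,y)+\big(A(v)-B(v)\big)\big[\ell(v,y)-\sigma(v)\|Jv\|^2\big]_+ . \tag{14}$$
*Then $f$ is continuous, $0\in EP(f,\mathbb E)$, and Assumption 1 holds with $k_1=k_2=\frac L2+\frac1{2\sigma_*}$. If $\nu>0$, then $f$ is strongly pseudomonotone.*

**Proof.** Continuity, (A4) and $f(v,v)=f(0,y)=0$ are clear. Continuity gives the first alternative in (A3).

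If $\ell(v,y)\ge0$, then $f(v,y)\le-b\,\ell(v,y)$. So $f(u,v)\ge0$ forces $\ell(u,v)\le0$. Since $\ell(u,v)+\ell(v,u)\ge\nu\|u-v\|^2$, it follows that $f(v,u)\le-b\nu\|u-v\|^2$.

The last term of (14) lies between $0$ and $\|y-v\|^2/(4\sigma_*)$. Hence
$$f(u,z)-f(u,v)-f(v,z)\le L\|u-v\|\|v-z\|+\frac{\|z-u\|^2}{4\sigma_*},$$
which gives (A2). $\square$

Identify $\mathbb R^2$ with $\mathbb C$. For small $\theta>0$ put $j=i\exp(i\theta^3)$, so that $|j|=1$ and $\operatorname{Re}j=-\sin\theta^3<0$.

Let $\{\alpha_n\}\subset[0,\alpha]$ be nondecreasing, and set $\alpha_{-1}=0$ and $t_{-1}=u_{-1}$. Fix $\bar r<1-\beta$ and numbers $r_n\in[\gamma_n,\bar r]$ for $n\ge-1$. Define
$$A_n=\theta(1-\alpha_n),\qquad B_n=\theta(1-\beta_{n+1}-r_{n+1}),\qquad\sigma_n=\theta\Big(r_n+\frac{1-r_{n+1}}2\Big).$$
Then
$$\theta(1-\beta-\bar r)\le B_n\le A_n\le\theta,\qquad\sigma_n\ge\theta(1-\bar r)/2 . \tag{15}$$
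With $t_n,w_n$ as in Step 1, define the spiral by $v_{-1}=1$, $u_{-1}=1-\theta j(1-r_{-1})$ and
$$u_{n+1}=t_n+A_njv_n,\qquad v_{n+1}=w_{n+1}+B_njv_n\qquad(n\ge-1). \tag{16}$$

In Lemmas 8 and 9, the $O$-constants and the required smallness of $\theta$ depend only on $\alpha,\bar r,\mu_1,\mu_2$. For complex $z$ and real $t$, the notation $z\simeq t$ means $\operatorname{Re}z=t+O(\theta^2)$ and $\operatorname{Im}z=O(\theta)$. For bounded quantities, this relation is preserved by sums, products and conjugation.

**Lemma 8.** *For small $\theta$, all $u_n,v_n$ in (16) are nonzero, and*
$$u_{n+1}-u_n=\theta ja_nv_n,\qquad v_n-u_n=\theta jb_nv_n,\qquad v_{n+1}-v_n=\theta jc_nv_n,$$
*with $a_n\simeq1$, $b_n\simeq1-r_n$ and $c_n\simeq1+r_n-r_{n+1}$. Moreover $v_n/v_{n+1}\simeq1$, $u_n/v_n\simeq1$, and*
$$\log\frac{|u_{n+1}|^2}{|u_n|^2}=\theta^2h_n+O(\theta^4), \tag{17}$$
*where $h_{-1}=2r_{-1}-1$ and $h_n=\alpha_nh_{n-1}+2(1-\alpha_n)r_n-(1-3\alpha_n)$ for $n\ge0$.*

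**Proof.** We have $a_{-1}=1$ and $b_{-1}=1-r_{-1}$. Put $\hat b_n=\beta_{n+1}(a_n-1)+1-r_{n+1}$. Then (16) gives $c_n=a_n-b_n+\hat b_n$ and, with $\zeta_n=(1+\theta jc_n)^{-1}=v_n/v_{n+1}$,
$$a_{n+1}-1=\alpha_{n+1}(a_n\zeta_n-1),\qquad b_{n+1}=\hat b_n\zeta_n .$$

Let $\theta\le(1-\alpha)/28$, and suppose that $|a_n-1|\le20\theta/(1-\alpha)$ and $|b_n|\le3$. Then $|a_n|,|\hat b_n|\le2$ and $|c_n|\le7$. So $v_{n+1}\ne0$ and $|\zeta_n-1|\le10\theta$. Consequently $|b_{n+1}|\le3$ and $|a_{n+1}-1|\le\alpha|a_n-1|+20\theta$, and the two bounds hold for all $n$ by induction.

Thus $a_n,b_n,c_n$ are within $O(\theta)$ of the stated real values. In particular $\zeta_n=1-i\theta c_n+O(\theta^2)\simeq1$. This gives
$$|\operatorname{Re}a_{n+1}-1|\le\alpha|\operatorname{Re}a_n-1|+O(\theta^2),$$
so $a_n\simeq1$. The claims for $b_n$, $c_n$ and $u_n/v_n=1-\theta jb_n$ follow.

For (17), use the identity
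$$|u_{n+1}|^2-|u_n|^2=\alpha_n(|u_n|^2-|u_{n-1}|^2)+2\langle A_njv_n,u_n\rangle+|e_n|^2+\alpha_n|e_{n-1}|^2,$$
omitting the terms with factor $\alpha_n$ when $n=-1$. Since $\operatorname{Re}j=O(\theta^3)$,
$$\langle A_njv_n,u_n\rangle=-\theta^2|v_n|^2\big((1-\alpha_n)(1-r_n)+O(\theta^2)\big).$$
Hence $\hat h_n=(|u_{n+1}|^2-|u_n|^2)/(\theta^2|v_n|^2)$ satisfies
$$\hat h_n=\alpha_n(1+O(\theta^2))\hat h_{n-1}+2(1-\alpha_n)r_n-(1-3\alpha_n)+O(\theta^2).$$
Because $\alpha<1$, we obtain first $\hat h_n=O(1)$ and then $\hat h_n=h_n+O(\theta^2)$. As $|v_n|^2/|u_n|^2=1+O(\theta^2)$, (17) follows. $\square$

**Lemma 9.** *Let $f$ be as in Lemma 7 with $Jv=jv$, and let $A,B,\sigma$ take the values $A_n,B_n,\sigma_n$ at $v_n$ for all $n\ge-1$. There is $C_0$, depending only on $\alpha,\bar r,\mu_1,\mu_2$, with the following property. If $\theta$ is small and*
$$\psi_n:=\mu_1(1+r_{n-1}-r_n)^2+\mu_2r_n^2-2r_n(r_n-\gamma_n)\ge C_0\theta^2\qquad(n\ge0), \tag{18}$$
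*then Algorithm 1, started from $u_{-1},v_{-1}$ with $\lambda_0=1$, generates (16) and keeps $\lambda_n\equiv1$.*

**Proof.** By Lemma 8, the values of $\ell(v_n,\cdot)/(\theta|v_n|^2)$ at $u_{n+1}$, $v_{n+1}$ and $u_{n+2}$ are, up to $O(\theta^2)$,
$$r_n,\qquad1+r_n-r_{n+1},\qquad1+r_n .$$
So the first value is below $\sigma_n/\theta$ and the other two are above it. Hence $f(v_n,\cdot)$ has gradient $-A_njv_n$ at $u_{n+1}$, while $v_{n+1}$ and $u_{n+2}$ lie in the open half-plane where it is affine with gradient $-B_njv_n$. Thus (16) consists of the optimality conditions of the subproblems with stepsize 1, and $\Pi_n=\mathbb E$.

It remains to check Step 3. By the above and Lemma 8,
$$\begin{aligned}d_n&=A_n\langle jv_n,y_n\rangle-B_{n-1}\langle jv_{n-1},y_n\rangle=\theta^2|v_n|^2\big(r_n(r_n-\gamma_n)+O(\theta^2)\big),\\ Q_n&=\theta^2|v_n|^2\big(\mu_1(1+r_{n-1}-r_n)^2+\mu_2r_n^2+O(\theta^2)\big).\end{aligned}$$
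For suitable $C_0$, (18) gives $2d_n\le Q_n$, so the stepsize is never reduced. $\square$

We shall use the function
$$\psi(t)=\mu_1+\mu_2t^2-2t(t-\gamma).$$
It satisfies $\psi(0)>0$, $\psi(\gamma)>0$ and $\psi(s)=-\delta$, and $\psi(t)/t^2$ is decreasing for $t>0$.

### 6.2. Divergence Outside the Region

**Theorem 3.** *Let $\{\alpha_n\}$ be any nonnegative nondecreasing sequence with limit $\alpha\in(0,1)$, let $\lambda_0>0$, and suppose that (C) fails. Then there are a continuous strongly pseudomonotone bifunction on $K=\mathbb R^2$ satisfying Assumption 1, and starting points, for which Algorithm 1 gives $\|u_n\|,\|v_n\|\to\infty$ geometrically.*

**Proof.** We may take $\lambda_0=1$, since the general case follows by dividing $f$ by $\lambda_0$.

*Step 1: choice of $r_n$.* There is $r$ with
$$r>s,\qquad\gamma\le r<1-\beta,\qquad\psi(r)>0 .$$
If $s<\gamma$, take $r=\gamma$. If $s\ge\gamma$, then either $\alpha<1/3$ and $\delta<0$, or $s=\gamma=0$. In both cases $\psi(s)>0$ and $s<1-\beta$, so any $r$ slightly larger than $s$ will do. By the monotonicity of $\psi(t)/t^2$, we have $\min_{[0,r]}\psi>0$.

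Take $\bar r=r$ and, for a positive integer $M$,
$$r_n=\gamma_n+(r-\gamma)\min\{1,[n-M]_+/M\}.$$
This sequence is nondecreasing and tends to $r$. For $0\le n\le M$ we have $\psi_n\ge\mu_1(1-\gamma)^2$. For $n>M$ we have $r_n-r_{n-1}\le\gamma-\gamma_M+1/M$, so
$$\psi_n\ge\psi(r_n)-2\mu_1(\gamma-\gamma_M+1/M)-2(\gamma-\gamma_M).$$
Fix $M$ so large that $\inf_n\psi_n>0$. Then (18) holds for small $\theta$.

*Step 2: growth.* The sequence $\{h_n\}$ does not depend on $\theta$, and its recursion shows that $h_n\to2(r-s)>0$. By (17) and $u_n/v_n\simeq1$, there are $c,C>0$, independent of small $\theta$, such that
$$\log\frac{|v_n|}{|v_l|}\ge\theta^2\big(c(n-l)-C\big)\qquad(n>l\ge-1). \tag{19}$$
So $|v_n|$ and $|u_n|$ grow geometrically.

*Step 3: separation.* Fix a small $\theta$. If $n-l\ge1/\theta$, then (19) gives $|v_n|\ge e^{c\theta/2}|v_l|$. Suppose instead that $1\le n-l<1/\theta$. By Lemma 8, each ratio $v_{k+1}/v_k$ has argument in $[(1-r)\theta/2,2\theta]$. So the angle between $v_l$ and $v_n$ lies in $[(1-r)\theta/2,2]$.

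In both cases $|v_n-v_l|/\max\{|v_n|,|v_l|\}$ is bounded below by a positive constant. Hence, for some $\rho\in(0,1)$, the closed discs with centres $v_n$ and radii $\rho|v_n|$ are pairwise disjoint. Each bounded set meets only finitely many of them.

*Step 4: the bifunction.* Put
$$\chi_n(v)=\Big[1-\frac{|v-v_n|}{\rho|v_n|}\Big]_+,\qquad A(v)=\theta+\sum_{n\ge-1}(A_n-\theta)\chi_n(v),$$
and define $B$ and $\sigma$ in the same way from $B_n$ and $\sigma_n$. These functions are continuous and inherit the bounds (15).

The map $v\mapsto A(v)jv$ equals $\theta jv$ outside the discs. On each disc it is Lipschitz with constant $\theta+\theta(1+\rho)/\rho$. So it is Lipschitz on the plane. Lemma 7 applies with $\nu=\sin\theta^3>0$, and by Lemma 9 the algorithm follows the divergent spiral. $\square$

Together, Theorems 1 and 3 prove the equivalence stated in the abstract.

### 6.3. The Rates Inside the Region and on Its Boundary

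**Theorem 4.** *Let (C) hold, $\alpha_n\equiv\alpha$ and $\lambda_0=1$. There is $c>0$ with the following property. For every large $N$ there are a continuous bifunction on $K=\mathbb R^3$ satisfying Assumption 1 with $k_1=k_2=2$, and starting points, such that $R\le2$ for the solution $p=0$ and*
$$\min_{0\le n<N}D_n\ge\begin{cases}c/N&\text{if }\delta>0,\\ c/\sqrt N&\text{if }\delta=0.\end{cases}$$

**Proof.** Take $\bar r=s$ and $r_n\equiv r\in[\gamma,s]$ for $n\ge-1$. Then
$$\psi_n=\psi(r),\qquad h_n=-2(s-r)-\alpha^{n+1}(1-2s).$$

If $\delta>0$, take $r=\gamma$ and $\theta=N^{-1/2}$. For large $N$, (18) holds and the quantity in (17) lies in $[-2\theta^2,0]$.

If $\delta=0$, take $r=s-M\theta^2$ and $\theta=N^{-1/4}$. Here $\psi(s)=0$ and $s\psi'(s)=-2\mu_1-2\gamma s<0$. The constants in (17) and (18) do not depend on $M$. So we can fix $M$ such that, for large $N$, (18) holds and the quantity in (17) lies in $[-3M\theta^4-\alpha^{n+1}\theta^2,0]$.

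In both cases $|u_n|$ is nonincreasing, so $|u_n|,|v_n|\le2$. Also, for $n\le N$, $|v_n|$ is bounded below by a positive constant independent of $N$. Therefore
$$D_n\ge\tfrac12|u_{n+1}-t_n|^2=\tfrac12(1-\alpha)^2\theta^2|v_n|^2\ge c\,\theta^2\qquad(0\le n<N).$$

To realize this orbit, work in $\mathbb C\times\mathbb R$ with $J(z,t)=(jz,0)$. Give $v_{-1}$ the last coordinate 1, and all other points of the spiral the last coordinate 0. In (14) take
$$A(v)=\theta\big(1-\alpha+\alpha[1-\|v-v_{-1}\|]_+\big),\qquad B\equiv\theta(1-\beta-r),\qquad\sigma\equiv\theta(1+r)/2 .$$
These functions take the values $A_n,B_n,\sigma_n$ at $v_n$. For small $\theta$, Lemma 7 applies with $\nu=0$, $L=1$ and $\sigma_*=1/2$. The extra coordinate does not affect $\ell$ and only increases $Q_0$, so the proof of Lemma 9 applies unchanged. $\square$

## 7. Conclusions

For nondecreasing inertia with limit $\alpha\in(0,1)$, condition (C) is necessary and sufficient for the inertial two-step proximal method to converge weakly on all problems satisfying Assumption 1. Sufficiency holds for arbitrary inertia in $[0,\alpha]$. The inertia threshold is $(5-\sqrt{17})/4$ for the method of [1], and it rises to $1/3$ when both subproblems use the same extrapolated point. On the curve $\delta=0$ the method still converges, but the worst-case order of the least squared residual slows from $1/N$ to $1/\sqrt N$.

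Necessity is proved for pseudomonotone and strongly pseudomonotone bifunctions. For monotone bifunctions and for variational inequalities we prove only sufficiency, and the exact region for those subclasses may be larger.
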